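# Optimality in Partially Observable Markov Decision Problems with Two States and Two Criteria Is Complete Coanalytic

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Furukawa [4] developed policy improvement for Markov decision problems with vector-valued criteria, and Ichikawa [7] carried the theory over to finite chains with partial observation. In [7] a stationary policy is optimal if no other stationary policy dominates it simultaneously at all initial distributions. The main theorem there says that this happens exactly when its cost is a *minimal* fixed point of a set-valued Bellman operator $L_*$. Computational questions are left open. Later work on several criteria includes the NP-completeness of achievability by deterministic stationary policies under complete observation [2], and a fixed point theory for randomized Markov policies [3]. Under partial observation, Madani, Hanks and Condon [9] proved that comparing the optimal discounted value with a threshold is undecidable. For the underlying emptiness problem of probabilistic automata, Rote [12] obtains undecidability with seven states, or six if rational outputs are allowed. These problems are all arithmetical.

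In this paper we show that the word "minimal" in the characterization of [7] cannot be replaced by any Borel condition on the data. Fix a rational discount factor, two hidden states and two criteria, and let the costs depend affinely on a parameter $\theta\in[0,1]$, with all coefficients rational. We prove that the possible sets
$$\{\theta:\ \text{a given constant policy is optimal}\}$$
are *exactly* the effectively coanalytic ($\Pi^1_1$) sets. The numbers of signals and controls are finite and depend on the set and on the discount factor. In particular there is one family for which this set is not Borel, and for which deciding optimality at rational $\theta$ is $\Pi^1_1$-complete. The cost of the policy is a fixed point of $L_*$ throughout. With one state or one criterion the same question is decidable. We know of no earlier lower bound beyond the arithmetical hierarchy for a discounted problem with finite data.

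Several ingredients are borrowed. Computation by tilings of a quadrant is classical, see Hanf [5]. Recurrence as a source of $\Sigma^1_1$-hardness is the theme of Harel [6], and a universality problem for probabilistic monitors is $\Pi^1_1$-complete [1]. Payoffs that force choices to alternate along orbits appear in the games of Simon [13] and Levy [8]. Our problem contains no recurrence condition, and each discounted cost is a uniform limit of finite sums. We obtain recurrence from stationarity itself: two histories that lead to the same distribution must receive the same control.

**2. The model.** We follow [7]. There are $N$ hidden states, a finite signal set $S$ and a finite control set $U$. Let $X$ be the set of probability row vectors in $\mathbb R^N$, which we call beliefs. A control $u$ has a transition matrix $P^u$, signal probabilities $r^u_{id}$ given the new state $i$, and a cost matrix $Q^u\in\mathbb R^{N\times p}$. Put $R^u_d=\operatorname{diag}(r^u_{id})$. If $u$ is used at $x$, the probability of the signal $d$ and the new belief are
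$$\pi_d(x)=xP^uR^u_d\mathbf 1,\qquad T_dx=xP^uR^u_d/\pi_d(x).$$
The control is suppressed in this notation. The beliefs $T_dx$ with $\pi_d(x)>0$ are the *successors* of $x$. For $0<\beta<1$ and bounded $g:X\to\mathbb R^p$ let
$$(L_ug)(x)=xQ^u+\beta\sum_d\pi_d(x)\,g(T_dx).$$
A policy is a map $\delta:X\to U$. Its cost $C_\delta$ is the unique fixed point of the monotone contraction $(L_\delta g)(x)=(L_{\delta(x)}g)(x)$. Inequalities between vectors are componentwise.

**Definition 2.1** [7]. A policy $\delta$ *dominates* $\delta'$ if $C_\delta\le C_{\delta'}$ on $X$ and $C_\delta\ne C_{\delta'}$. A policy is *optimal* if it is not dominated. Let $(L_*g)(x)$ be the set of minimal points of $\{(L_ug)(x):u\in U\}$. A *fixed point* of $L_*$ is a bounded $g$ with $g(x)\in(L_*g)(x)$ for all $x$. It is *minimal* if no other fixed point lies below it.

The next lemma is [7, Theorem 2.3]. The proof there uses the sequential compactness of $U^X$ [7, Lemma 2.2], which fails: the binary digits of $x_1$ form a sequence of functions with no pointwise convergent subsequence. We therefore include a proof.

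**Lemma 2.1.** *A policy is optimal iff its cost is a minimal fixed point of $L_*$.*

Proof. Let $\delta$ be optimal. If $(L_uC_\delta)(x)\le C_\delta(x)$ without equality, changing $\delta$ to $u$ at $x$ gives a dominating policy, by monotonicity. So $C_\delta$ is a fixed point. Every fixed point is the cost of a policy, so $C_\delta$ is minimal.

Conversely, $U^X$ is compact in the product topology. Each map $\delta\mapsto C_\delta(x)$ is continuous, being a uniform limit of functions of finitely many coordinates. By Zorn's lemma, below every $C_\delta$ lies the cost of an optimal policy, and this is a fixed point. Hence a minimal fixed point is not dominated. ∎

We use the following standard facts [10], [11]. A set is *effectively closed* if its complement is a computably enumerable union of basic open sets. For products of $[0,1]$ and Cantor spaces, this property is preserved by computable images and preimages. A subset of $[0,1]$ is $\Sigma^1_1$ iff it is the projection of an effectively closed subset of $[0,1]\times\mathbb N^{\mathbb N}$. Existential quantification of an arithmetical condition over reals and sequences gives a $\Sigma^1_1$ set. The $\Pi^1_1$ sets are the complements of the $\Sigma^1_1$ sets.

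From now on $\beta$ is rational. Fix an integer $m\ge4/\beta$ and a rational $\rho$ with
$$\max\Big\{\frac34,\ \frac{1+2\beta}{2+\beta}\Big\}\le\rho<1. \tag{2.1}$$
Let $G=\{5^i7^j:i,j\in\mathbb Z\}$, which is dense in $(0,\infty)$. We need two coding lemmas.

**Lemma 2.2.** *For every $\Sigma^1_1$ set $B\subset[0,1]$ there is an effectively closed set $F\subset[0,1]\times[\rho,1/\rho]$, invariant under $(\theta,z)\mapsto(\theta,1/z)$, such that*

1. *if $(\theta,z)\in F$, then $z\in G$ or $z$ is irrational;*
2. *$\theta\in B$ iff $(\theta,z)\in F$ for some irrational $z$.*

Proof. Write $B$ as the projection of the complement of $\bigcup_nO_n\times[\nu_n]$. Here $(O_n,\nu_n)$ is a computably enumerable list of open rational intervals and finite sequences of integers. Code a finite or infinite sequence $\alpha$ by the binary string $0^{\alpha_0}1\,0^{\alpha_1}1\cdots$. Let $\Lambda$ be the set of $(\theta,\omega)\in[0,1]\times\{0,1\}^{\mathbb N}$ for which there is no $n$ such that $\theta\in O_n$ and $\omega$ begins with the code of $\nu_n$. Then $\Lambda$ is effectively closed, and $\theta\in B$ iff $(\theta,\omega)\in\Lambda$ for some $\omega$ with infinitely many ones.

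Fix a computable enumeration of $\mathbb Q$. For binary words $v$ choose recursively a closed rational interval $Y_v\subset[\rho,1/\rho]$ of length at most $2^{-|v|}$, and a point $z_v\in G$ in its interior, such that:

- $Y_{v0}$ and $Y_{v1}$ are disjoint subsets of $Y_v$;
- $z_{v0}=z_v$;
- $Y_{v1}$ contains none of the first $|v|$ rationals.

This is possible because $G$ is dense. The intervals along $\omega$ shrink to a point $\gamma(\omega)$, and $\gamma$ is a computable injection. If $\omega$ has finitely many ones, then $\gamma(\omega)\in G$. Otherwise $\gamma(\omega)$ is irrational. Take $F=\{(\theta,\gamma(\omega)^{\pm1}):(\theta,\omega)\in\Lambda\}$. ∎

A *tile system* is a finite set $W$ in which each tile $\tau$ has a type in $\{0,1,2\}^2$, a digit in $\{0,\dots,m-1\}$, and sets $H(\tau),V(\tau)\subset W$. Let $W_0$ be the set of tiles of type $(0,0)$. A *tiling* is a map $w:\mathbb N^2\to W$ with
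$$w(0,0)\in W_0,\qquad w(i+1,j)\in H(w(i,j)),\qquad w(i,j+1)\in V(w(i,j)).$$
Its *boundary* is $(\xi,\eta)$, where $\xi_i$ and $\eta_i$ are the digits of $w(i,0)$ and $w(0,i)$ for $i\ge1$.

**Lemma 2.3.** *Every effectively closed set $Z$ of pairs of digit sequences is the set of boundaries of the tilings of some tile system. Moreover, we may require that in every tiling $w(i,j)$ has type $(\min(i,2),\min(j,2))$.*

Proof. There is a deterministic Turing machine with a one-sided tape which, given $(\xi_i,\eta_i)$ on a read-only track at cell $i\ge1$, runs forever iff $(\xi,\eta)\in Z$. Consider arrays on $\mathbb N^2$ with the following tracks:

- the type $(\min(i,2),\min(j,2))$;
- a digit $a$ that is constant on columns;
- a digit $a'$ that is constant on antidiagonals;
- a digit $a''$ that is constant on columns and equals $a'$ in row $0$;
- in row $j$, the non-halting configuration at time $j$ of the machine whose read-only track is $(a,a'')$.

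The digit of a cell is $a'$ in column $0$ and $a$ elsewhere. Thus $(a,a'')=(\xi_i,\eta_i)$ in column $i\ge1$. Given the type at the origin, all these requirements are conditions on blocks of width $3$ and height $2$. Take the permitted blocks as tiles, with the type and digit of their lower left cell, and require neighbours to agree on their overlap. ∎

**Alternating controls.** Let $N=p=2$. We identify a belief $x$ with its odds $t=x_1/x_2\in[0,\infty]$. Put
$$f(x)=x_1-\rho x_2 .$$
Then $|f|\le1$, $f\ge0$ iff $t\ge\rho$, and $f\ge1/2$ for $t\ge3$.

Signals will be positive rationals. Control $0$ has $P^0=I$, a single signal $1$, and cost
$$xQ^0=(1-\beta)\,b(x)\,(1,1),\qquad b=1+\kappa f,$$
where $\kappa>0$ is fixed below. The constant policy $\delta_0\equiv0$ therefore has cost $C_{\delta_0}=(b,b)$.

Every other control $u$ is *signed*. It is specified by:

- a sign $\sigma_u=\pm1$;
- a matrix $P^u$, equal to $I$ or to $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$;
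- a finite set $D_u$ of signals, with $r^u_{1d}=d\,r^u_{2d}>0$ for $d\in D_u$, and probability zero for other signals;
- a linear function $\varphi_u$ of $x$.

Its cost is
$$xQ^u=\sigma_u\big(1+\beta+\kappa\varphi_u(x)\big)(1,-1).$$
The signal $d$ takes the odds $t$ to $dt$ if $P^u=I$, and to $d/t$ if $P^u=J$. Suitable rational probabilities exist whenever $\min D_u<1<\max D_u$. The function $\pi_d(x)f(T_dx)$ is linear in $x$, and
$$\sum_d\pi_d(x)f(T_dx)=f(xP^u). \tag{2.2}$$
Let $\varepsilon>0$ be the least positive signal probability $r^u_{id}$, and let $\Phi$ bound all $|\varphi_u|$. We fix a rational $\kappa>0$ with
$$\kappa(\Phi+2)<\beta(1-\beta)\varepsilon. \tag{2.3}$$

**Definition 2.2.** A *configuration* is a nonempty set $\Omega\subset X$ with a signed control $u(x)$ at each of its points, such that every successor of $x\in\Omega$ lies in $\Omega$ and has the sign opposite to that of $x$. Let $h$ be the unique bounded solution on $\Omega$ of
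$$h(x)=\varphi_{u(x)}(x)-\beta\sum_d\pi_d(x)h(T_dx). \tag{2.4}$$
The configuration is *admissible* if $h\le f$ on $\Omega$.

**Lemma 2.4.** *A policy $\delta$ dominates $\delta_0$ iff its restriction to $\Omega=\{x:\delta(x)\ne0\}$ is an admissible configuration. Also, no signed control $u$ satisfies $(L_uC_{\delta_0})(x)\le C_{\delta_0}(x)$ at any $x$.*

Proof. Control $0$ does not move the belief, so $C_\delta=(b,b)$ off $\Omega$. Suppose that $\delta$ dominates $\delta_0$, and write $C_\delta=(C_1,C_2)$. Then $\Omega\neq\emptyset$. Every one-step cost has a nonnegative sum of components, so $C_1+C_2\ge0$. Hence $|C_i|\le b\le1+\kappa$.

At a point $x$ of positive sign,
$$C_1(x)\ge1+\beta-\kappa\Phi-\beta(1+\kappa)>0.$$
Also $C_1>0$ off $\Omega$. So if some successor of $x$ had positive sign or lay outside $\Omega$, then by (2.3)
$$C_1(x)\ge1+\beta-\kappa\Phi-\beta(1-\varepsilon)(1+\kappa)>1+\kappa,$$
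which is impossible. The same argument with $C_2$ applies to negative signs. Thus $\Omega$ is a configuration.

On any configuration, substitution in $C_\delta=L_\delta C_\delta$ gives
$$C_\delta(x)=\sigma_{u(x)}(1+\kappa h(x))(1,-1).$$
Here $1+\kappa h>0$, since $|h|\le\Phi/(1-\beta)$. So $C_\delta\le(b,b)$ iff $h\le f$, and equality of the two vectors never holds on $\Omega$. This proves the first assertion.

For the second, one component of $(L_uC_{\delta_0})(x)$ is at least $1+\beta-\kappa\Phi+\beta(1-\kappa)>1+\kappa$. ∎

**The construction.** Let $A\subset[0,1]$ be $\Pi^1_1$, and take $F$ from Lemma 2.2 for $B=[0,1]\setminus A$. Write $\operatorname{val}\xi=\sum_{i\ge1}\xi_im^{-i}$. The set
$$Z=\Big\{(\xi,\eta):\ \operatorname{val}\xi=\frac1{225s}\ \text{ and }\ \Big(\operatorname{val}\eta,\frac{s^2}{\rho}\Big)\in F\ \text{ for some } s\in[\rho,1]\Big\} \tag{2.5}$$
is effectively closed. Let $W$ be a tile system for $Z$ as in Lemma 2.3.

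We shall force every admissible configuration to contain two tilings, on the quadrants $45s\cdot5^i7^j$ and $45t\cdot5^i7^j$ $(i,j\ge0)$, where $st=\rho$. The costs will force $(\theta,s/t)\in F$. The quadrants collide if $s/t\in G$, so a stationary policy can hold both only if $s/t$ is irrational.

Choose distinct primes $q_\tau\ge11$ for $\tau\in W$. Call $\langle y\rangle=\{y,3y\}$ a *pair*. For $W'\subset W$ put
$$\Gamma(W')=\{1\}\cup\langle2\rangle\cup\bigcup_{\tau\notin W'}\langle q_\tau\rangle .$$
We introduce the following controls, each with both signs $\sigma$.

*Markers.* These have $P=I$ and $\varphi=0$. The signal set is $\langle2/3\rangle$ or $\langle2\rangle\cup\langle d\rangle$. Here $d$ is $1/2$, $1/q$ or $2/q$, and $q$ is $5$, $7$ or one of the $q_\tau$. Each such set is a union of pairs, contains $2$, and has minimum at most $2/3$.

*Relays.* With $c=45\rho$, these have
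$$P=J,\qquad D=\langle\rho\rangle\cup c\,\Gamma(W_0),\qquad \varphi(x)=\beta\pi_c(x)f(T_cx).$$

*Tile controls.* The control for $\tau\in W$ has $P=I$ and
$$D=\langle1/9\rangle\cup\langle3\rangle\cup\langle q_\tau\rangle\cup5\,\Gamma(H(\tau))\cup7\,\Gamma(V(\tau)).$$
We prescribe $r_{1,5}=r_{1,7}=1/(\beta m)\le1/4$. The remaining probabilities in states $1$ and $2$ then have total masses whose ratio lies in $(1/2,1)$. Since $1/3,3\in D$, they can be chosen positive and rational with $r_{1d}=d\,r_{2d}$. If $a$ is the digit of $\tau$, we define $\varphi$ as follows.

| type of $\tau$ | $\varphi(x)$ |
|---|---|
| $(0,0)$ | $f(x)+\beta\pi_5(x)f(T_5x)+\beta\pi_7(x)f(T_7x)$ |
| $(1,0)$ | $f(x)+\sigma(x_1a/m-x_2)/2$ |
| $(0,1)$ | $f(x)+\sigma x_1(a/m-\theta)/2$ |
| $(2,0)$ or $(0,2)$ | $\sigma x_1a/(2m)$ |
| all others | $0$ |

The parameter $\theta$ occurs only in the third line. We choose $\Phi$, and hence $\kappa$, independently of $\theta\in[0,1]$. Note that every signal of a signed control lies in a pair contained in its signal set, apart from the signal $c$ of a relay and the signals $5,7$ of a tile control.

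**Lemma 2.5.** *Let $w$ be a tiling with boundary $(\xi,\eta)$, and let $y>0$. Suppose that each point $y_{ij}=y\,5^i7^j$ $(i,j\ge0)$ carries the tile control $w(i,j)$, with signs alternating in $i$ and in $j$. Let $h$ be bounded, satisfy (2.4) at these points, and vanish at their successors under signals other than $5$ and $7$. Then:*

1. *$h(y_{ij})=0$ for $i,j\ge1$;*
2. *$|h(y_{i0})|\le1/2$ and $|h(y_{0i})|\le1/2$ for $i\ge2$;*
3. *$h=f$ at $y_{10}$ iff $\operatorname{val}\xi=1/(5y)$, and $h=f$ at $y_{01}$ iff $\operatorname{val}\eta=\theta$;*
4. *if $h=f$ at $y_{10}$ and $y_{01}$, then $h=f$ at $y_{00}$.*

Proof. The bounded solution on the quadrant is unique, by contraction. We have
$$\beta\pi_5(x)(T_5x)_1=\beta\pi_7(x)(T_7x)_1=x_1/m.$$
Write $x$ and $\sigma$ for the belief and the sign at the point considered. Substitution in (2.4) shows that $h(y_{ij})=0$ for $i,j\ge1$, and that for $i\ge2$
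$$h(y_{i0})=\tfrac12\sigma x_1\operatorname{val}(\xi_i\xi_{i+1}\cdots),\qquad h(y_{0i})=\tfrac12\sigma x_1\operatorname{val}(\eta_i\eta_{i+1}\cdots).$$
One more step gives
$$h(y_{10})=f(x)+\tfrac12\sigma(x_1\operatorname{val}\xi-x_2),\qquad h(y_{01})=f(x)+\tfrac12\sigma x_1(\operatorname{val}\eta-\theta).$$
Since $x_1/x_2=5y$ at $y_{10}$, this proves 1–3. Assertion 4 follows from the first line of the table. ∎

**Lemma 2.6.** *If an admissible configuration $\Omega$ exists, then $\theta\in B$. More precisely, every point of $\Omega$ has a rational multiple $t$ such that $z=\rho/t^2$ is irrational and $(\theta,z)\in F$.*

Proof. Call a point of $\Omega$ *plain* if it carries a marker or a relay.

*Step 1: location of plain points.* At a marker, (2.2), (2.4) and $h\le f$ give $f(x)\ge h(x)\ge-\beta f(x)$. So its odds are at least $\rho$.

At a relay with odds $t<1/2$ we would have $f(T_cx)\ge0$, hence $f(x)\ge h(x)\ge-\beta f(xJ)$. This says that $t\ge(\rho-\beta)/(1-\beta\rho)$, and the right side is at least $1/2$ by (2.1), a contradiction. So all plain points have odds at least $1/2$.

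A control with $P=I$ cannot be used at odds $0$ or $\infty$, because the point would be its own successor. Thus $0\notin\Omega$. A relay at $\infty$ would lead to $0$, so $\infty\notin\Omega$ either.

If $y$ and $3y$ lie in $\Omega$ and have the same sign, both are plain, because every tile control has the signals $3$ and $1/3$. Consequently *all successors of points of $\Omega$ are plain, except possibly those under the signal $c$ of a relay and the signals $5,7$ of a tile control.* In particular a relay at $t$ has the plain successor $\rho/t$. Therefore $t\le2\rho<2$.

*Step 2: relays exist.* A point with a tile control has a plain successor. A marker at $y$ has a plain successor at most $2y/3$. Since plain points are at least $1/2$, every point of $\Omega$ leads to a relay after finitely many multiplications by rationals.

*Step 3: each relay forces a tiling.* Suppose that $y\ge2$ and that all points of $y\,\Gamma(W')$ lie in $\Omega$ and have the same sign. Then $y$ is not a relay, by Step 1. It is not a marker, because $2y$ has the sign of $y$. It does not carry a tile $\tau\notin W'$, because $q_\tau y$ has the sign of $y$. So $y$ carries a tile from $W'$.

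Let $t$ be a relay and $s=\rho/t$. The preceding observation applies to $c/t=45s>2$ with $W'=W_0$. It then applies inductively to right and upper neighbours, with $W'=H(\tau)$ and $W'=V(\tau)$. Hence the points $45s\cdot5^i7^j$ carry a tiling with alternating signs.

*Step 4: $h$ vanishes at plain points.* Let $\mu$ be the supremum of $|h|$ over the plain points, and put $\ell=f-h\ge0$. At a marker, $|h|\le\beta\mu$. Let $x$ be a relay and $x'=T_cx$ the corner of its tiling. Equation (2.4) at $x'$ and at $x$ reads
$$\ell(x')+\beta\pi_5(x')\ell(T_5x')+\beta\pi_7(x')\ell(T_7x')=\beta\sum_{d\ne5,7}\pi_d(x')h(T_dx'), \tag{2.6}$$
$$h(x)=\beta\pi_c(x)\ell(x')-\beta\sum_{d\ne c}\pi_d(x)h(T_dx). \tag{2.7}$$
The two sums involve only plain points. By (2.6), $0\le\ell(x')\le\beta\mu$. Then (2.7) gives $|h(x)|\le\beta\mu$. So $\mu\le\beta\mu$, and $\mu=0$.

There are two consequences. First, $f\ge0$ at all plain points, so their odds are at least $\rho$. Second, all three nonnegative terms on the left of (2.6) vanish.

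*Step 5: the two tilings.* Let $t$ be any relay and $s=\rho/t$. Both points are plain, so $s,t\in[\rho,1]$. By Step 4 and Lemma 2.5, the tiling with corner $45s$ has $\operatorname{val}\xi=1/(225s)$ and $\operatorname{val}\eta=\theta$. By (2.5),
$$(\theta,z)\in F,\qquad\text{where } z=s^2/\rho=s/t=\rho/t^2.$$
The point $s$ is not a marker, since it would have a plain successor at most $2/3<\rho$. So $s$ is a relay, and there is a second tiling with corner $45t$. Moreover $s\ne t$, because their signs are opposite.

Suppose that $z=5^i7^j\in G$. Then $(i,j)\ne(0,0)$. With the usual positive and negative parts,
$$45s\cdot5^{i^-}7^{j^-}=45t\cdot5^{i^+}7^{j^+}.$$
This belief has position $(i^-,j^-)$ in the first tiling and $(i^+,j^+)$ in the second. These positions have different types, but the belief carries only one control. Hence $z\notin G$. By Lemma 2.2, $z$ is irrational and $\theta\in B$. The last assertion of the lemma follows from Step 2. ∎

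**Lemma 2.7.** *If $\theta\in B$, there is a countable admissible configuration.*

Proof. Choose an irrational $z$ with $(\theta,z)\in F$, and put $s=\sqrt{\rho z}$ and $t=\rho/s$. Then $s,t\in[\rho,1]$, $s^2/\rho=z$ and $t^2/\rho=1/z$. For each $y\in\{s,t\}$ we construct a set $\Omega_y$ of rational multiples of $y$. The two sets are disjoint, because $s/t=z$ is irrational.

Put $\sigma_s=1$ and $\sigma_t=-1$, and fix $y\in\{s,t\}$. By (2.5) and the symmetry of $F$, there is a tiling $w$ with $\operatorname{val}\xi=1/(225y)$ and $\operatorname{val}\eta=\theta$. Put $\sigma_{ij}=(-1)^{i+j}\sigma_y$. Define *sites* $v$, with signs $\chi(v)$, as follows:

- the root $9y$, with $\chi=\sigma_y$;
- the grid points $y_{ij}=45y\,5^i7^j$ $(i,j\ge0)$, with $\chi=-\sigma_{ij}$;
- the points $y_{ij}q_\tau$ $(\tau\in W)$, with $\chi=-\sigma_{ij}$ if $\tau=w(i,j)$ and $\chi=\sigma_{ij}$ otherwise.

Every site $v$ other than the root has a parent site $v/q$, where $q$ is $5$, $7$ or some $q_\tau$. Fix one such parent. The *strip* of $v$ consists of the points
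$$v[k,n]=v\,3^k2^n,\qquad -2\le k\le2,\quad n\ge0.$$
The strips are disjoint by unique factorization. Let $\Omega_y$ be their union. Give $v[k,n]$ the sign $(-1)^n\chi(v)$, except that each grid point $y_{ij}$ itself receives the sign $\sigma_{ij}$. Then
$$w(i,j)\in W'\ \Longrightarrow\ \text{all points of } y_{ij}\Gamma(W') \text{ have sign } \sigma_{ij}. \tag{2.8}$$

We now assign controls with these signs, and check that successors have the opposite sign.

(a) At $y_{ij}$ use the tile $w(i,j)$. The signals in $\langle1/9\rangle\cup\langle3\rangle$ lead to $y_{ij}[k,0]$ with $k\ne0$. Those in $\langle q_{w(i,j)}\rangle$ lead to level $n=0$ of a strip with $\chi=-\sigma_{ij}$. The remaining signals are covered by (2.8) at $(i+1,j)$ and $(i,j+1)$.

(b) At $y$, which is the point $[-2,0]$ of the root strip, use the relay. With $y'=\rho/y$, its successors are $\langle y'\rangle\cup45y'\,\Gamma(W_0)\subset\Omega_{y'}$. By (2.8) and the choice of the root sign, they all have sign $\sigma_{y'}=-\sigma_y$.

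(c) At any other point $v[k,n]$ with $k\ge-1$, use the marker $\langle2/3\rangle$. Its successors are $v[k-1,n+1]$ and $v[k,n+1]$.

(d) At $v[-2,n]$ with $n\ge1$, use the marker $\langle2\rangle\cup\langle1/2\rangle$. Its successors are $v[k,n\pm1]$ with $k=-2,-1$.

(e) At $v[-2,0]$, where $v$ has parent $v'=v/q$, choose $n\in\{0,1\}$ with $(-1)^n\chi(v')=-\chi(v)$. Use the marker $\langle2\rangle\cup\langle2^n/q\rangle$. Its successors are $v[k,1]$ and $v'[k,n]$ with $k=-2,-1$.

Thus $\Omega=\Omega_s\cup\Omega_t$ is a countable configuration. A grid point is a successor only under the signal $c$ of a relay or the signals $5,7$ of a tile control.

Set $h=0$ off the two grids, and on the grids let $h$ be the bounded solution described in Lemma 2.5. By the choice of the tilings, $h=f$ at $y_{10}$, $y_{01}$ and $y_{00}$. Therefore (2.4) holds at the relays, and it holds trivially at the markers. So $h$ is the solution of (2.4) on $\Omega$.

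All points of $\Omega$ are at least $\rho$, so $f\ge0$ on $\Omega$. All grid points exceed $3$, so $f\ge1/2$ there. Lemma 2.5 now gives $h\le f$ everywhere. ∎

**The complexity of optimality.** We can now state the main result.

**Theorem 2.1.** *Let $\beta\in(0,1)$ be rational and let $A\subset[0,1]$ be $\Pi^1_1$. There is a family of problems, indexed by $\theta\in[0,1]$, with two states, two criteria, and finitely many signals and controls, which has the following properties. The transition and signal probabilities are rational and independent of $\theta$. The costs are affine in $\theta$ with rational coefficients. For a fixed constant policy $\delta_0$:*

1. *$C_{\delta_0}$ is a fixed point of $L_*$ for every $\theta$;*
2. *$\delta_0$ is optimal, equivalently $C_{\delta_0}$ is a minimal fixed point, iff $\theta\in A$;*
3. *if $\theta\notin A$, then $\delta_0$ is dominated by a policy that differs from it at only countably many beliefs.*

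Proof. Take the family constructed above. Assertion 1 is the last part of Lemma 2.4. Assertions 2 and 3 follow from Lemmas 2.1, 2.4, 2.6 and 2.7. ∎

By assertion 3, the set on which $\delta_0$ is optimal is unchanged if only Borel policies are allowed. The next theorem shows that no sets other than those in Theorem 2.1 can occur.

**Theorem 2.2.** *For any finite numbers of states, signals, controls and criteria, optimality of a constant policy $\delta_0\equiv u_0$ is a $\Pi^1_1$ property of the data, uniformly in these numbers.*

Proof. Given $x\in X$ and a map $a$ from finite signal words to $U$, consider the words $v$ of positive probability. Let $x_v$ be the belief after $v$, and $c_v$ the cost of continuing with $a$ from there. We claim that $\delta_0$ is dominated iff there are $x$ and $a$ such that, for all such words,

- (i) $x_v=x_{v'}$ implies $a(v)=a(v')$;
- (ii) $c_v\le C_{\delta_0}(x_v)$;
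- (iii) $c_\emptyset\ne C_{\delta_0}(x)$.

A dominating policy supplies such $x$ and $a$. Conversely, by (i) we may define $\delta(x_v)=a(v)$ on the set $X'$ of all $x_v$, and $\delta=u_0$ elsewhere. Then $C_\delta(x_v)=c_v$. Let $g=C_\delta$ on $X'$ and $g=C_{\delta_0}$ elsewhere. By (ii), $g\le C_{\delta_0}$, and hence $L_\delta g\le g$. Therefore $C_\delta\le g\le C_{\delta_0}$, and by (iii) $\delta$ dominates $\delta_0$.

The quantities $x_v$, $c_v$ and $C_{\delta_0}(x_v)$ are computable from the data, $x$ and $a$. So (i)–(iii) are arithmetical, and being dominated is $\Sigma^1_1$. ∎

**Corollary 2.1.** *For each rational $\beta\in(0,1)$ there is one family as in Theorem 2.1 for which the set of $\theta$ where $\delta_0$ is optimal is complete coanalytic, hence not Borel. For the same family, deciding optimality of $\delta_0$ from a rational $\theta$ is $\Pi^1_1$-complete.*

Proof. The well-founded trees on $\mathbb N$ form a $\Pi^1_1$ subset of Cantor space which is complete coanalytic. Let $A'$ be its image under a computable embedding into $[1/2,1]$. Let $A''\subset\mathbb N$ be $\Pi^1_1$-complete. Apply Theorem 2.1 to $A'\cup\{1/(n+3):n\in A''\}$. ∎

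**Corollary 2.2.** *For each rational $\beta\in(0,1)$ there is a problem with rational data, two states and two criteria in which a constant policy $\delta_0$ is not optimal, although every dominating policy has the same control and the same cost as $\delta_0$ at every hyperarithmetical belief, and in particular at every computable belief.*

Proof. By a theorem of Kleene there is a computable tree on $\mathbb N$ that has an infinite path but no hyperarithmetical one [11]. In Lemma 2.2 represent $B=[0,1]$ as the projection of $[0,1]\times\{\text{paths of this tree}\}$, and take $\theta=0$. Then $\delta_0$ is not optimal.

Let $\delta$ dominate $\delta_0$, and let $\delta(x)\ne0$. By Lemmas 2.4 and 2.6, $x$ computes an irrational number $\gamma(\omega)$ with $(0,\omega)\in\Lambda$. This number computes $\omega$, which codes a path. So $x$ is not hyperarithmetical. Finally, $C_\delta=C_{\delta_0}$ wherever $\delta=0$. ∎

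**Final remarks.** Neither the number of states nor the number of criteria can be lowered. If $N=1$, optimality is a comparison of the finitely many vectors $Q^u$. For a constant policy we have $C_{\delta_0}(x)=x\alpha$ with $\alpha=(I-\beta P^{u_0})^{-1}Q^{u_0}$. If $p=1$, optimality is therefore equivalent to the finitely many inequalities $Q^u+\beta P^u\alpha\ge\alpha$. For any $p$, whether $x\alpha$ is a fixed point of $L_*$ is a semialgebraic condition on the data, and is decidable for rational data. The whole difficulty thus lies in minimality.

The proof of Theorem 2.2 also shows the role of stationarity. Condition (ii), multiplied by the probability of $v$, is closed, and (iii) is open. Since $x$ and $a$ range over a compact space, dropping (i) would leave an $F_\sigma$ set of data.

Our results concern exact optimality among nonrandomized stationary policies, as in [7]. We have not tried to minimize the numbers of signals and controls, and we do not know whether two signals suffice with two states.

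**References**

[1] R. Chadha, A. P. Sistla and M. Viswanathan, On the expressiveness and complexity of randomization in finite state monitors, J. ACM, 56, no. 5, 2009.

[2] K. Chatterjee, R. Majumdar and T. A. Henzinger, Markov decision processes with multiple objectives, STACS 2006, Lecture Notes in Computer Science 3884, pp. 325–336.

[3] Z. Feinstein, G. Kováčová, A. Neufeld and B. Rudloff, Multi-objective Markov decision process: set-valued Bellman's principle and fixed point perspective, arXiv:2611.12663, 2026.

[4] N. Furukawa, Vector-valued Markovian decision processes with countable state space, 1978.

[5] W. Hanf, Nonrecursive tilings of the plane I, J. Symbolic Logic, 39, 1974, pp. 283–285.

[6] D. Harel, Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness, J. ACM, 33, 1986, pp. 224–248.

[7] A. Ichikawa, Partially observable Markov decision problems with vector-valued criteria, RIMS Kôkyûroku, 358, 1979, pp. 125–133.

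[8] Y. Levy, Discounted stochastic games with no stationary Nash equilibrium: two examples, Econometrica, 81, 2013, pp. 1973–2007.

[9] O. Madani, S. Hanks and A. Condon, On the undecidability of probabilistic planning and related stochastic optimization problems, Artificial Intelligence, 147, 2003, pp. 5–34.

[10] Y. N. Moschovakis, Descriptive Set Theory, 2nd ed., Amer. Math. Soc., 2009.

[11] H. Rogers, Theory of Recursive Functions and Effective Computability, McGraw-Hill, 1967.

[12] G. Rote, Probabilistic finite automaton emptiness is undecidable for a fixed automaton, arXiv:2412.05198, 2024.

[13] R. S. Simon, Games of incomplete information, ergodic theory, and the measurability of equilibria, Israel J. Math., 138, 2003, pp. 73–92.
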